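# Tracking Minimizers That Jump in Time-varying Convex Optimization: Algorithm Design and Limitations

Claude

*Autonomous unpublished manuscript*

***Abstract*— The minimizer of a loss that is convex, but not strictly convex, can jump while the loss varies smoothly. Internal-model designs for time-varying optimization exclude this case, since they rely on a continuous mapping from parameters to minimizers. In this paper, we show that no such mapping is needed. We consider a known convex loss with Lipschitz gradient, whose $p$ parameters follow a known Lipschitz exosystem on a compact convex set and admit a global exponential observer. We prove that a continuous, time-invariant algorithm with bounded state can drive the gradient to zero if and only if minimizers can be selected boundedly on the limit set of the exosystem. In that case $11p+8$ states suffice, and convergence is exponential if a bounded selection exists on the whole parameter set. As a limitation, we give a smooth loss driven by one sinusoid for which every such algorithm has an internal model of infinite topological entropy, so that none is locally Lipschitz.**

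## I. Introduction

Many time-varying optimization problems [1] are convex without being strictly convex. A penalized linear program with oscillating prices is a typical case: when a price changes sign, the optimal decision jumps from one end of its range to the other.

When a model of the time variation is available, it can be embedded in the algorithm to obtain exact tracking. This was done for quadratic losses in [2], and with linear algorithms for smooth strongly convex losses in [3]. Bianchin and Van Scoy treat general convex losses, in continuous time [4] and in discrete time [5]. They show that a static algorithm that measures the parameter exists exactly when a continuous mapping zeros the gradient on the limit set of the exosystem [5, Thm. 1]. Under a detectability assumption, they conclude that dynamic gradient-feedback algorithms exist under the same condition [5, Thm. 3]. The necessity part uses a center manifold at an exponentially stable equilibrium, so it concerns small parameter variations.

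Nonlocal regulation theory does not settle the remaining case. It allows set-valued steady states [6], and it provides continuous internal models in great generality [7]. The latter construction, however, starts from a steady-state input that is a continuous function on a given attractor. When the minimizer jumps, that function is what is missing.

This leads to two questions:

1) Can a continuous algorithm with finitely many bounded states track a minimizer that jumps?
2) If so, what must its internal model look like?

Our contributions, under the assumptions of §II, are as follows:

1) We prove that such an algorithm exists if and only if some *bounded*, possibly discontinuous, mapping zeros the gradient on the limit set (Theorem 5). Our algorithm has $11p+8$ states, whatever the dimension of the decision variable.
2) We prove that "continuous" cannot be replaced by "locally Lipschitz." For one smooth loss driven by a sinusoid, every internal model has infinite topological entropy (Theorem 6).
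3) For a penalized linear program, we prove that no continuous algorithm can make the distance to the minimizers vanish for more than a meager set of initial phases. Ours does so outside a set of Hausdorff dimension zero (Theorem 7).

Thus, away from an equilibrium, dynamic algorithms are strictly more powerful than static ones. This parallels Coron's discovery that time-varying feedback removes topological obstructions to continuous stabilization [8]. Our general construction uses embedding and extension theorems, so it is an existence result rather than a numerical method.

Several earlier ideas enter the proofs. Continuous approximate selections go back to Cellina [9]. The bounded movement of the Steiner point along nested convex sets is the key to [10]. Compactifications that preserve both dimension and a given map are due to Engelking [11]. We combine the last two ideas so that the compactification also has a contractibility property, modeled on cell-like maps [12], which lets feedback correct the internal model.

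The problem is formulated in §II. We treat measured parameters in §III and gradient feedback in §IV. An explicit example is given in §V, and §VI concludes.

## II. Problem setting

We consider the problem

$$\min_{x\in\mathbb R^n} f(x,\theta_k),\qquad \theta_{k+1}=s(\theta_k), \tag{1}$$

where $\theta_k$ lies in a compact convex set $\Theta\subset\mathbb R^p$. The maps $f$ and $s$ are known, while $\theta_0$ is an unknown point of a nonempty set $\Theta_\circ\subseteq\Theta$. At time $k$, the algorithm selects $x_k$ and receives $y_k=\nabla_xf(x_k,\theta_k)$.

### A. Standing assumptions

**Assumption 1** (Loss). For each $\theta\in\Theta$, the function $f(\cdot,\theta)$ is convex with $L$-Lipschitz gradient. Moreover, $\nabla_xf$ is jointly continuous, and $f$ is Lipschitz on bounded subsets of $\mathbb R^n\times\Theta$. □

**Assumption 2** (Exosystem). The map $s:\Theta\to\Theta$ is Lipschitz with constant $\Lambda\ge1$. □

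**Assumption 3** (Detectability). There exist a continuous map $g$ and constants $M>0$, $a\in(0,1)$ such that the observer $\hat\theta_{k+1}=g(\hat\theta_k,x_k,y_k)$ satisfies

$$\|\hat\theta_k-\theta_k\|\le Ma^k\|\hat\theta_0-\theta_0\|$$

for all $\hat\theta_0\in\mathbb R^p$, all $\theta_0\in\Theta_\circ$, and all sequences $(x_k)$. □

Assumption 3 is a global form of [5, Assumption 4]. Assumption 2 covers Lyapunov stable linear exosystems, with $\Theta$ an ellipsoid, and it also allows chaotic ones.

As in [5], the *limit set* $\Omega(\Theta_\circ)$ consists of all limit points of trajectories that start in $\Theta_\circ$. A mapping $H_c$ *zeros the gradient* on a set if $\nabla_xf(H_c(\theta),\theta)=0$ there.

### B. Algorithm structure

We study algorithms of the form

$$z_{k+1}=F_c(z_k,y_k),\qquad x_k=G_c(z_k), \tag{2}$$

where $\mathcal Z\subseteq\mathbb R^{n_c}$ is open, and $F_c:\mathcal Z\times\mathbb R^n\to\mathcal Z$ and $G_c:\mathcal Z\to\mathbb R^n$ are **continuous**. Unlike [5], we do not require an isolated equilibrium.

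**Definition 1.** Let $\mathcal Z_\circ\subseteq\mathcal Z$ be nonempty. Algorithm (2) *tracks with bounded state from* $\mathcal Z_\circ$ if there is a compact set $\mathcal K\subset\mathcal Z$ such that every solution with $(z_0,\theta_0)\in\mathcal Z_\circ\times\Theta_\circ$ satisfies $z_k\in\mathcal K$ for all $k$, and $y_k\to0$. □

**Problem 1.** Characterize the losses for which some algorithm (2) tracks with bounded state, and construct such an algorithm. □

*Remark 1.* Continuity and boundedness are what make this a regulation problem. Without the first, one could apply a discontinuous selection of minimizers to $\hat\theta_k$. Without the second, one could use a vanishing regularization driven by a clock. With both, a solution has a compact limit set on which the internal model $F_c(\cdot,0)$ generates minimizers without any feedback. □

**Example 1.** Let $\Theta$ be the closed unit disc, $\Theta_\circ$ the unit circle, and $s$ the rotation by an angle $\omega$ with $\omega/\pi$ irrational. Consider

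$$f(x,\theta)=\tfrac12(|x|-1)_+^2-q(\theta)x,\qquad q(\theta)=\theta^{(1)}-\tfrac12. \tag{3}$$

This is a linear program on $[-1,1]$ with penalized constraints. The pair $(x_k,y_k)$ determines $\theta_k^{(1)}$, so Assumption 3 holds with a linear observer. The minimizer is $q+\operatorname{sign}q$ when $q\ne0$, and all of $[-1,1]$ is optimal when $q=0$. Hence a smooth mapping zeros the gradient near $\theta=0$, but no continuous mapping does so on $\Omega(\Theta_\circ)=\Theta_\circ$. □

## III. The parameter-feedback problem

We first suppose that an estimate $\bar\theta_k\in\Theta$ of the parameter is available. Throughout this section, Assumptions 1 and 2 hold, $B\subset\mathbb R^n$ is a closed ball, and

$$\Delta(x,\theta)=f(x,\theta)-\min_{x'\in B}f(x',\theta),\qquad x\in B.$$

This optimality gap is continuous, convex in $x$, and Lipschitz in $\theta$ with a constant $c_\Delta$ independent of $x$. We write $\operatorname{sat}$ for the projection of $[-\infty,\infty]$ onto $[0,1]$.

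### A. Construction of the internal model

We use two classical facts from dimension theory [13].

**(D1)** Every finite open cover of a subset of $\mathbb R^p$ has a finite subordinate partition of unity with at most $p+1$ members nonzero at each point.

**(D2)** (Menger–Nöbeling) Suppose a compact metric space has finite open covers of arbitrarily small mesh in which no point lies in more than $m+1$ sets. Then it embeds in $[-1,1]^{2m+1}$.

Let $Y=\Theta\times[0,1)$, with points $(\theta,t)$. Let $\mathcal M$ be the set of bounded continuous real functions on $Y$ that are nondecreasing in $t$.

**Lemma 1** (Approximate minimizers). There is a map $H:Y\to B$ with $\Delta(H(\theta,t),\theta)\le1-t$, each of whose coordinates is a difference of two elements of $\mathcal M$. □

*Proof.* The sets $K(\theta,t)=\{x\in B:\Delta(x,\theta)\le1-t\}$ are nonempty, compact, convex, and decreasing in $t$. The map $K$ has closed graph. It is also lower semicontinuous, since moving a point of $K(\theta,t)$ slightly toward a minimizer makes the inequality strict. Thus the support function $h(\theta,t,v)=\max_{x\in K(\theta,t)}v^{\mathsf T}x$ is continuous, and it is nonincreasing in $t$. Let

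$$H(\theta,t)=n\int_{\|v\|=1}h(\theta,t,v)\,v\,dv,$$

where $dv$ is the uniform probability measure. This is the Steiner point of $K(\theta,t)$, which belongs to that set [14]. Splitting each coordinate of $v$ into its positive and negative parts gives the required differences. □

Call a finite tuple $\Phi$ of elements of $\mathcal M$ *admissible* if one of its entries is $t$. For such a tuple, set $\ell(\theta,t)=\|\Phi(\theta,t)-\Phi(\theta,0)\|_1$. Then $\ell\in\mathcal M$ is strictly increasing in $t$, and monotonicity of the entries gives

$$\|\Phi(\theta,t)-\Phi(\theta,t')\|_1=|\ell(\theta,t)-\ell(\theta,t')|. \tag{4}$$

For $c\ge0$, let $t_c(\theta)=\sup\{t:\ell(\theta,t)\le c\}\in[0,1]$. This function is continuous, because for $0\le t<1$ the sets $\{t_c<t\}=\{\ell(\cdot,t)>c\}$ and $\{t_c>t\}=\{\ell(\cdot,t)<c\}$ are open. For $b\in[0,1)$, define

$$R_{c,b}(\theta,t)=\big(\theta,\ \max\{b,\min\{t,t_c(\theta)\}\}\big).$$

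The entries of $\Phi\circ R_{c,b}$ belong to $\mathcal M$. Since $\ell\circ R_{c,b}=\max\{\ell(\theta,b),\min\{\ell,c\}\}$, equation (4) yields

$$\|\Phi\circ R_{c,b}-\Phi\circ R_{c',b}\|_1\le|c-c'|. \tag{5}$$

**Lemma 2** (Partitions of unity). Let $\Phi$ be admissible and $\eta>0$. There is a finite partition of unity on $Y$ such that:

(i) each member is a difference of two elements of $\mathcal M$;

(ii) at most $2p+2$ members are nonzero at each point;

(iii) $\Phi$ varies by at most $\eta$, in the $1$-norm, on each set where a member is positive. □

*Proof.* Let $\kappa=\eta/5$, $\ell_0=1$, and $\ell_i=\operatorname{sat}(\ell/\kappa-i)$ for $i\ge1$. Let $O_i=\{\theta:t_{i\kappa}(\theta)<1\}$. These sets are open in $\Theta$, only finitely many are nonempty, and $O_0=\Theta$. Both $\ell_i$ and $\ell_{i+1}$ vanish when $\theta\notin O_i$.

The map $\Phi_i(\theta)=\Phi(\theta,t_{i\kappa}(\theta))$ is bounded and continuous on $O_i$. By (D1), there is a finite partition of unity $(\chi_{ij})_j$ on $O_i$, with at most $p+1$ members nonzero at each point, such that $\Phi_i$ varies by at most $\kappa$ on each set $\{\chi_{ij}>0\}$. Extend $\chi_{ij}$ by zero and consider the functions

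$$\ell_i\chi_{ij}-\ell_{i+1}\chi_{ij}.$$

They are nonnegative and sum to one. Both products are continuous, since $\chi_{ij}$ is bounded and the other factor vanishes outside $O_i$. This gives (i). Where such a function is positive, we have $i\kappa\le\ell<(i+2)\kappa$. This leaves at most two values of $i$, which gives (ii). By (4), it also implies $\|\Phi-\Phi_i\|_1\le2\kappa$, which gives (iii). □

We can now build the internal model. For a set $A\subseteq\Theta\times U$, we write $d(\theta,u)$ for the Euclidean distance from $(\theta,u)$ to $A$.

**Theorem 3** (Internal model). Let Assumptions 1 and 2 hold, and let $U=[-1,1]^{4p+3}$. There exist continuous maps $T:U\to U$ and $G:U\to B$, and a nonempty compact set $A\subseteq\Theta\times U$, such that:

(i) every $(\theta,u)\in A$ satisfies

$$(s(\theta),T(u))\in A,\qquad \Delta(G(u),\theta)=0; \tag{6}$$

(ii) for every $\eta>0$, there exist $\delta>0$ and a continuous map $P:\Theta\times U\to U$ with $d(\theta,P(\theta,u))\le\eta$ everywhere, and $P(\theta,u)=u$ whenever $d(\theta,u)\le\delta$. □

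*Proof. Step 1: compactification.* Start with the coordinates of $\theta$, the function $t$, and the elements of $\mathcal M$ given by Lemma 1. Enlarge this family by adding:

- the function $\phi(s(\theta),t)$, for each member $\phi$;
- the elements of $\mathcal M$ given by Lemma 2, for each admissible tuple of members and each rational $\eta>0$;
- the entries of $\Phi\circ R_{c,b}$, for each admissible tuple $\Phi$ of members and all rational $c\ge0$ and $b\in[0,1)$.

Repeating this countably many times gives a countable family $\mathcal F\subset\mathcal M$ that is closed under all three operations.

Identify $Y$ with its image under $(\phi)_{\phi\in\mathcal F}$, and let $X$ be its closure in $\mathbb R^{\mathcal F}$. Then $X$ is compact and metrizable. Every member of $\mathcal F$ extends continuously to $X$, and hence so do $\theta$, $t$, and $H$. By the first operation, $(\theta,t)\mapsto(s(\theta),t)$ extends to a continuous map $T:X\to X$.

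*Step 2: embedding.* Given $\varepsilon>0$, choose an admissible $\Phi$ from $\mathcal F$ and a rational $\eta>0$ such that points of $X$ whose $\Phi$-values are $\eta$-close are themselves $\varepsilon$-close. The partition of unity of Lemma 2 extends to $X$, and properties (ii) and (iii) persist because $Y$ is dense. The sets where its members are positive form an open cover of mesh at most $\varepsilon$, with no point in more than $2p+2$ sets. By (D2), we may regard $X$ as a subset of $U$.

By Tietze's theorem, extend $T$ to a map $U\to U$, and extend $H$ to $G:U\to B$. Set

$$A=\{(\theta(\xi),\xi):\xi\in X,\ t(\xi)=1\}.$$

This set is compact, and it is nonempty because $X$ is compact. The relations $\theta\circ T=s\circ\theta$, $t\circ T=t$, and $\Delta(G,\theta)\le1-t$ hold on $Y$, hence on $X$. This proves (i).

*Step 3: correction.* Fix $\eta>0$. By compactness, there is a rational $b\in[0,1)$ such that $d(\theta(\xi),\xi)\le\eta/4$ for all $\xi\in X$ with $t(\xi)\ge b$. The family $\mathcal F$ separates the points of $X$. The Stone–Weierstrass theorem, followed by projection onto $U$, therefore gives an admissible $\Phi$ from $\mathcal F$ and a continuous $U$-valued map $E$ with $\|E(\Phi(\xi))-\xi\|\le\eta/4$ on $X$.

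Let $\bar c>\sup\ell$ be rational. For rational $c$, the map $\Phi\circ R_{c,b}$ extends to $X$. By (5), these extensions determine a continuous map on $X\times[0,\bar c]$. Let $Q(\xi,c)$ be its composition with $E$. On $Y$, the map $R_{c,b}$ preserves $\theta$ and takes values in $\{t\ge b\}$. By density,

$$d(\theta(\xi),Q(\xi,c))\le\eta/2\qquad\text{on }X\times[0,\bar c].$$

Moreover, $Q(\xi,0)=\sigma(\theta(\xi))$, where $\sigma(\theta)=E(\Phi(\theta,b))$. When $t(\xi)=1$, we also have $Q(\xi,\bar c)=E(\Phi(\xi))$.

Follow $Q$ by the segment from $E(\Phi(\xi))$ to $\xi$. This gives a continuous map $Q':A\times[0,1]\to U$ with $d(\theta,Q')\le\eta/2$ and

$$Q'(\theta,u,0)=\sigma(\theta),\qquad Q'(\theta,u,1)=u.$$

By Tietze's theorem, extend $Q'$ to $\Theta\times U\times[0,1]$ so that these two identities hold everywhere. For small $\delta>0$, we then have $d(\theta,Q'(\theta,u,\lambda))\le\eta$ for all $\lambda$ whenever $d(\theta,u)\le2\delta$. Since $d(\theta,\sigma(\theta))\le\eta/2$ for every $\theta$, the map

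$$P(\theta,u)=Q'\big(\theta,u,\operatorname{sat}(2-d(\theta,u)/\delta)\big)$$

satisfies (ii). □

Conditions (6) are the regulator equations of [5, Thm. 2], with the graph of a mapping replaced by the relation $A$. Several states can now lie over one parameter value, and they record how future jumps will be resolved.

### B. Algorithm design

We first arrange the corrections of Theorem 3 into a continuous family. Let $\eta_0>\max d$ and $P_0(\theta,u)=u$. Given $\eta_i$ and $P_i$, choose $\eta_{i+1}\in(0,\eta_i/2)$ so small that $d(\theta,u)\le\eta_{i+1}$ implies

$$P_i(\theta,u)=u,\qquad d(s(\theta),T(u))\le\eta_i,\qquad \Delta(G(u),\theta)\le e^{-(i+1)^2}. \tag{7}$$

This is possible by Theorem 3 and compactness. Then let $P_{i+1}$ be the map given by Theorem 3(ii) for $\eta=\eta_{i+1}$.

Define the *grade* $\gamma(\theta,u)\in[0,\infty]$ as a continuous, strictly decreasing function of $d(\theta,u)$ that equals $i$ at $\eta_i$ and $\infty$ at $0$. For integers $i\ge0$ and $\lambda\in[0,1]$, set

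$$\Pi_{i+\lambda}(\theta,u)=P_i\big(\theta,(1-\lambda)u+\lambda P_{i+1}(\theta,u)\big).$$

By (7), the definitions agree at the integers, so $\Pi_b(\theta,u)$ is continuous in $(b,\theta,u)$. Also, $\Pi_b(\theta,u)=u$ when $\gamma(\theta,u)\ge\lfloor b\rfloor+2$. It follows that, for every integer $j$,

$$\gamma(\theta,\Pi_b(\theta,u))\ge\lfloor b\rfloor, \tag{8a}$$

$$\gamma(\theta,u)\ge j\ \Longrightarrow\ \gamma\big(s(\theta),\Pi_b(s(\theta),T(u))\big)\ge j-2. \tag{8b}$$

For (8b), note that applying $(s,T)$ leaves grade at least $j-1$. After that, either $\Pi_b$ changes nothing, or $\lfloor b\rfloor\ge j-2$ and (8a) applies.

The maps $\Pi_b$ need not converge as $b\to\infty$, so a continuous algorithm cannot simply apply them with increasing accuracy. Algorithm 1 instead runs two copies of the internal model and shifts the output weight back and forth between them. Each copy is stored multiplied by its weight, and it receives accurate corrections only when that weight is small. We use the conventions $0/0=0$, $c/0=\infty$ for $c>0$, and $\log^+=\max\{\log,0\}$.

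> **Algorithm 1:** One step of the dynamic parameter-feedback algorithm
>
> **State:** a phase $\tau\in\mathbb R/2\mathbb Z$, and $(\vartheta^i,w^i)\in\Theta\times\mathbb R^{4p+3}$ for $i=0,1$
>
> **Input:** an estimate $\bar\theta\in\Theta$
>
> 1. $r^i\leftarrow\operatorname{dist}(\tau,i+2\mathbb Z)$ and $u^i\leftarrow\operatorname{proj}_U(w^i/r^i)$, with $u^i=0$ if $r^i=0$
> 2. $x\leftarrow r^0G(u^0)+r^1G(u^1)$
> 3. $\gamma^i\leftarrow\max\{\gamma(\vartheta^i,u^i),\ 144/r^i-1\}$
> 4. $m\leftarrow\min_i\sqrt{\log^+(1/\|\vartheta^i-\bar\theta\|)}$
> 5. $N\leftarrow\max\{6,\min\{\gamma^0,\gamma^1,m\}\}$ and $v\leftarrow6/N$
> 6. $\tau_+\leftarrow\tau+v$, $\ r^i_+\leftarrow\operatorname{dist}(\tau_+,i+2\mathbb Z)$, and $\beta^i\leftarrow\operatorname{sat}(3-r^i_+/v)$
> 7. $\vartheta^i_+\leftarrow s\big((1-\beta^i)\vartheta^i+\beta^i\bar\theta\big)$
> 8. $w^i_+\leftarrow r^i_+\,\Pi_{144/r^i_+}\big(\vartheta^i_+,(1-\beta^i)T(u^i)\big)$, with $w^i_+=0$ if $r^i_+=0$
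>
> **Result:** the decision $x$ and the next state $(\tau_+,\vartheta_+,w_+)$

Note that $r^0+r^1=1$, so $x\in B$, and that $|r^i_+-r^i|\le v$.

**Theorem 4** (Parameter-feedback tracking). Let Assumptions 1 and 2 hold. The output and update maps of Algorithm 1 are continuous. Moreover, there is a $J_0$, depending only on $\Lambda$, such that the following holds for every initial state, every exosystem trajectory, and all integers $J\ge J_0$ and $k\ge4J$. If $\|\bar\theta_j-\theta_j\|\le e^{-J^2}$ for $k-4J\le j\le k$, then

$$\Delta(x_k,\theta_k)\le(1+2c_\Delta)\Lambda^Je^{-J^2}. \tag{9}$$

□

*Proof. Step 1: continuity.* The output is continuous because $u^i$ is continuous where $r^i>0$ and $G$ is bounded. The function $\gamma^i$ is continuous into $[0,\infty]$, since it tends to $\infty$ as $r^i\to0$. Hence $v$ and $r^i_+$ are continuous.

The factor $\beta^i$ is continuous except possibly where $v=r^i_+=0$. At such points $\vartheta^i=\bar\theta$, so $\vartheta^i_+$ is continuous everywhere.

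For $w^i_+$ there are three cases. Where $r^i_+=0$, continuity follows from boundedness of $U$. Where $r^i_+>0$ and $r^i>0$, all ingredients are continuous. Where $r^i_+>0$ and $r^i=0$, we have $r^i_+\le v$, so $\beta^i=1$ nearby and $u^i$ is not used.

*Step 2: a window property.* We claim the following for every integer $J'\ge2$.

**(W)** If $\beta^i_j<1$ at $J'$ consecutive times $j$, then $\min\{\gamma^0_j,\gamma^1_j,m_j\}>3J'$ at one of them.

Indeed, if $[\tau_j,\tau_j+v_j]$ meets $i+2\mathbb Z$, then $r^i_{j+1}\le v_j$ and $\beta^i_j=1$. So the phase advances by less than $2$ over the window, and some $v_j<2/J'$. At that time $N_j>3J'\ge6$, which proves (W).

*Step 3: the parameter copies.* Let $J_0\ge2$, $\nu=e^{-J^2}$, $k_1=k-3J$, and $\varepsilon_j=\|\vartheta^i_j-\theta_j\|$. For $k-4J\le j<k$, line 7 gives

$$\varepsilon_{j+1}\le\Lambda\big((1-\beta^i_j)\varepsilon_j+\beta^i_j\nu\big).$$

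Fix $l\in[k_1,k]$. If $\beta^i_j=1$ for some $j\in[l-J,l)$, then $\varepsilon_l\le\Lambda^J\nu$. Otherwise, (W) gives a time $j$ in this window with $m_j>3J$, so that $\varepsilon_j\le\nu+e^{-9J^2}\le2\nu$. In both cases,

$$\|\vartheta^i_l-\theta_l\|\le2\Lambda^Je^{-J^2},\qquad k_1\le l\le k. \tag{10}$$

Choose $J_0$ so that $3\Lambda^Je^{-J^2}\le e^{-J^2/4}$ for all $J\ge J_0$. Then $m_l\ge J/2$ on $[k_1,k]$.

*Step 4: the grades.* By (8a) and line 8, we have $\gamma^i_j=\gamma(\vartheta^i_j,u^i_j)$ whenever $j\ge1$ and $r^i_j>0$. For $j\ge1$, the grades evolve as follows.

- If $\beta^i_j=0$, then $r^i_j$ and $r^i_{j+1}$ are positive. By (8b), any integer lower bound on $\gamma^i$ drops by at most $2$ in this step.
- If $\beta^i_j>0$, then $r^i_{j+1}\le3v_j=18/N_j$. By line 3, $\gamma^i_{j+1}\ge8N_j-1$.

We prove by strong induction on $J'\in\{2,\dots,J\}$ that

$$\gamma^i_l\ge J'\qquad\text{for }i=0,1\text{ and }k_1+3J'\le l\le k. \tag{11}$$

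Fix such an $l$. We first check that $N_j\ge J'/2$ throughout the window $[l-J',l)$. For $J'\le12$, this holds because $N_j\ge6$. For $J'>12$, it follows from Step 3 and the induction hypothesis for $\lceil J'/2\rceil$, since $3\lceil J'/2\rceil\le2J'$.

If $\beta^i_j>0$ somewhere in the window, take the last such $j$. Then $\gamma^i_{j+1}\ge4J'-1\ge3J'$. If there is no such $j$, then (W) gives a time in the window at which $\gamma^i\ge3J'$. In either case, at most $J'$ steps remain until time $l$, all with $\beta^i=0$. Hence $\gamma^i_l\ge3J'-2J'$, which proves (11).

*Step 5: conclusion.* By (11) with $J'=J$ and by (7), every copy with $r^i_k>0$ satisfies $\Delta(G(u^i_k),\vartheta^i_k)\le e^{-J^2}$. By (10), it satisfies $\Delta(G(u^i_k),\theta_k)\le(1+2c_\Delta)\Lambda^Je^{-J^2}$. Convexity of $\Delta(\cdot,\theta_k)$ now gives (9). □

*Remark 2* (Robustness). The bound (9) does not depend on the state at time $k-4J$. The algorithm therefore recovers from any disturbance of its state in a uniform time. A persistent estimation error of size $\nu$ produces an asymptotic gap of at most $\nu^{1-o(1)}$ as $\nu\to0$. □

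## IV. The dynamic gradient-feedback problem

### A. Fundamental results

The following result solves Problem 1.

**Theorem 5** (Existence of gradient-feedback algorithms). Let Assumptions 1–3 hold. The following are equivalent:

(i) some algorithm (2) tracks with bounded state from some nonempty set;

(ii) some bounded mapping, not necessarily continuous, zeros the gradient on $\Omega(\Theta_\circ)$.

When they hold, there is an algorithm on $\mathcal Z=\mathbb R^{11p+6}\times(\mathbb R^2\setminus\{0\})$ that tracks with bounded state from every nonempty compact set $\mathcal Z_\circ\subset\mathcal Z$.

If a bounded mapping zeros the gradient on all of $\Theta$, this algorithm can be chosen so that, for every such $\mathcal Z_\circ$ and every $\rho\in(a,1)$, there is a constant $C$ with

$$\frac{\|y_k\|^2}{2L}\le f(x_k,\theta_k)-\min_xf(x,\theta_k)\le C\rho^k \tag{12}$$

for all $k$ and all $(z_0,\theta_0)\in\mathcal Z_\circ\times\Theta_\circ$. □

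*Proof.* (i)⇒(ii). Let $\theta\in\Omega(\Theta_\circ)$. Some solution has a subsequence along which $(z_k,\theta_k)\to(z,\theta)$ with $z\in\mathcal K$. By continuity, $\nabla_xf(G_c(z),\theta)=0$. Set $H_c(\theta)=G_c(z)$, which lies in the compact set $G_c(\mathcal K)$.

(ii)⇒(i). Let $B$ contain the range of the bounded mapping. Run the observer of Assumption 3, and feed Algorithm 1 with $\bar\theta_k=\operatorname{proj}_\Theta\hat\theta_k$. To obtain the form (2), read each $\vartheta^i\in\mathbb R^p$ through $\operatorname{proj}_\Theta$. Read $\pi\tau$ as the angle of a nonzero planar vector, and write it back as a unit vector. The number of states is

$$p+2(5p+3)+2=11p+8.$$

The observer state is uniformly bounded for $z_0\in\mathcal Z_\circ$. The other states lie in a fixed compact set after one step.

Fix $a<\rho'<\rho<1$, and let $J=\lfloor\sqrt{k\log(1/\rho')}\rfloor$. On $[k-4J,k]$, the estimation error is $O(a^{k-4J})$. For large $k$, this is smaller than $(\rho')^k\le e^{-J^2}$. Theorem 4 then gives $\Delta(x_k,\theta_k)\le(\rho')^ke^{O(\sqrt k)}$. Since $\Delta$ is bounded, we obtain $\Delta(x_k,\theta_k)\le C\rho^k$ for all $k$, uniformly over the initial conditions.

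Every limit point $(x,\theta)$ of the bounded sequence $(x_k,\theta_k)$ thus satisfies $\theta\in\Omega(\Theta_\circ)$ and $\Delta(x,\theta)=0$. Since $B$ contains a global minimizer of $f(\cdot,\theta)$, the point $x$ is one too. Hence $y_k\to0$.

Finally, if $B$ contains a global minimizer for every $\theta\in\Theta$, then $\Delta(x_k,\theta_k)$ is the middle term of (12). The left inequality follows by taking a gradient step with stepsize $1/L$ from $x_k$. □

In Example 1, no continuous static algorithm tracks, even with exact measurements of $\theta_k$ [5, Thm. 1]. By Theorem 5, a continuous dynamic algorithm tracks exponentially fast from gradients alone.

### B. Limitations

Our algorithm is only continuous, and its internal model can be far more complicated than the exosystem. We next show that both features are unavoidable in general.

Recall that a set is $(m,\delta)$-*separated* for a map $F$ if the orbits of any two of its points are more than $\delta$ apart at some time $j<m$. The *topological entropy* of $F$ on a compact invariant set is the supremum over $\delta$ of the exponential growth rate in $m$ of the largest such subset.

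**Theorem 6** (No Lipschitz internal model). Let $\Theta$, $\Theta_\circ$, and $s$ be as in Example 1. There is a $C^\infty$ loss, quadratic in $x\in\mathbb R^2$, such that:

(i) Assumptions 1–3 hold, and a bounded mapping zeros the gradient on $\Theta$;

(ii) for every algorithm (2) that tracks with bounded state, $F_c(\cdot,0)$ has infinite topological entropy on some compact invariant set. In particular, $F_c(\cdot,0)$ is not locally Lipschitz, whatever the value of $n_c$. □

*Proof.* Normalize the length of the circle to one. For $m=1,2,\dots$, we choose a closed arc $I_m$ with $0<m|I_m|\le2^{-m-1}$, and a set $D_m\subset\{0,\dots,2m-1\}$ of size $m$. We require all the arcs $s^j(I_m)$, for $m\ge1$ and $j\in D_m$, to be disjoint.

This can be done inductively. The union $W$ of the earlier arcs is closed and has length at most $1/2$. By averaging, some $\theta$ satisfies $s^j(\theta)\notin W$ for at least $m$ indices $j<2m$. Take $m$ of them as $D_m$. The corresponding points are distinct, so a short arc around $\theta$ serves as $I_m$.

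For each word $b\in\{0,\frac1m,\dots,1\}^{D_m}$, choose an open subarc $I_{m,b}\subset I_m$, with different words receiving disjoint subarcs. On $s^j(I_{m,b})$, for $j\in D_m$, let $\alpha$ be a positive smooth bump and let $\zeta=b_j\alpha$. Set $\alpha=\zeta=0$ elsewhere on the circle. Scale the bumps so that both sums converge with all their derivatives. A radial cutoff extends $\alpha$ and $\zeta$ smoothly to the plane, with $0\le\zeta\le\alpha$. Define

$$f(x,\theta)=\tfrac12\alpha(\theta)\big(x^{(1)}\big)^2-\zeta(\theta)x^{(1)}+\tfrac12\big(x^{(2)}-\theta^{(1)}\big)^2.$$

The bounded mapping $(\zeta/\alpha,\theta^{(1)})$, with $0/0=0$, zeros the gradient. The second gradient coordinate reveals $\theta^{(1)}$, so a linear observer exists. This proves (i).

For (ii), write $F=F_c(\cdot,0)$ and consider the limit set of one tracking solution $(z_k,\theta_k)$. It is compact, it projects onto the whole circle, and the gradient signal vanishes on it. It is therefore invariant under $(F,s)$. Let $Z$ be its projection to $\mathcal Z$. For each word $b$, pick $z_b\in Z$ lying over a point of $I_{m,b}$. Since $\alpha>0$ on $s^j(I_{m,b})$, the first coordinate of $G_c(F^j(z_b))$ equals $b_j$ for every $j\in D_m$.

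Fix an integer $\mu\ge1$. Choose $\delta>0$ such that $\|G_c(z)-G_c(z')\|<1/\mu$ whenever $z,z'\in Z$ and $\|z-z'\|\le\delta$. When $\mu$ divides $m$, the words with entries in $\{0,\frac1\mu,\dots,1\}$ give a $(2m,\delta)$-separated set of size $(\mu+1)^m$. The entropy is thus at least $\frac12\log(\mu+1)$ for every $\mu$.

If $F$ were locally Lipschitz, it would be $\lambda$-Lipschitz on $Z$ for some $\lambda\ge1$. The points of an $(m,\delta)$-separated set would then be at least $\delta\lambda^{-m}$ apart. A volume count would bound the entropy by $n_c\log\lambda$, a contradiction. □

That an irregular coding of a rotation can carry entropy is known from the theory of model sets; see, e.g., [15]. Theorem 6 shows that a smooth convex loss can force such a coding on every tracking algorithm.

The second limitation concerns the decisions themselves. When the minimizer jumps, a vanishing gradient does not imply a vanishing distance to the minimizers.

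**Theorem 7** (Distance to the minimizers). Consider Example 1. For an algorithm (2) and an initial state $z_0$, let $\mathcal G$ be the set of $\theta_0\in\Theta_\circ$ for which $\operatorname{dist}(x_k,\arg\min f(\cdot,\theta_k))\to0$.

(i) For every algorithm and every $z_0$, the set $\mathcal G$ is meager in the circle.

(ii) For the algorithm satisfying (12) and every $z_0$, the set $\Theta_\circ\setminus\mathcal G$ has Hausdorff dimension zero. □

*Proof.* (i) Each $x_k$ is a continuous function of $\theta_0$. Hence the sets

$$C_K=\{\theta_0\in\Theta_\circ:\ q(\theta_k)x_k\ge\tfrac12|q(\theta_k)|\text{ for all }k\ge K\}$$

are closed, and they cover $\mathcal G$. Suppose $C_K$ contains an open arc. For some $k\ge K$, the image of this arc under $s^k$ contains a point where $q$ changes sign. Then $x_k\ge\frac12$ on one side of its preimage and $x_k\le-\frac12$ on the other, which contradicts continuity. So each $C_K$ is nowhere dense.

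(ii) By (12), $|y_k|\le C'\rho^{k/2}$ uniformly in $\theta_0$. For large $k$, the condition $|q(\theta_k)|\le C'\rho^{k/2}$ confines $\theta_0$ to two arcs of length $O(\rho^{k/2})$. Every positive power of these lengths is summable, so the points lying in infinitely many of the arcs form a set of Hausdorff dimension zero.

For every other $\theta_0$, eventually $|y_k|<|q(\theta_k)|$. Then $\operatorname{sign}(x_k)(|x_k|-1)_+=q(\theta_k)+y_k$ has the sign of $q(\theta_k)$. Thus $x_k$ differs from the minimizer by exactly $y_k$. □

## V. An explicit example

For a simple loss, the internal model can be written down and can be Lipschitz. We illustrate this on Example 1, using Denjoy's construction [16].

The price $q$ vanishes at the angles $\pm\pi/3$. Cut the unit circle at each of the distinct angles $\pm\pi/3-j\omega$, $j\ge0$, and insert there an arc of length $2^{1-j}$. The result is a circle $\mathbb T$ of finite length. Let $\psi:\mathbb T\to\Theta_\circ$ collapse the inserted arcs. This map is monotone and does not increase arc length.

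Define $T:\mathbb T\to\mathbb T$ so that $\psi\circ T=s\circ\psi$. It stretches each arc of index $j\ge1$ affinely onto the corresponding arc of index $j-1$, and it collapses the two arcs of index $0$. It is $2$-Lipschitz.

Let $G=q\circ\psi+\varsigma$, where $\varsigma=\operatorname{sign}(q\circ\psi)$ outside the arcs of index $0$ and $\varsigma$ interpolates linearly across them. Then $G$ is Lipschitz, and $G(u)$ minimizes $f(\cdot,\psi(u))$. Take a deadbeat linear observer, so that $\hat\theta_k=\theta_k$ for $k\ge2$, and run

$$u_{k+1}=T\big(u_k+\|\hat\theta_k-\psi(u_k)\|\big),\qquad x_k=G(u_k),$$

where addition denotes forward motion along $\mathbb T$. With $u$ stored as the angle of a nonzero planar vector, this is a locally Lipschitz algorithm with four states.

To see that it tracks, let $e_k\in[0,2\pi)$ be the forward angle from $\psi(u_k)$ to $\theta_k$. For $k\ge2$, the correction has length $2\sin(e_k/2)\le e_k$, so $e_k$ is nonincreasing. Suppose its limit is positive. Then the corrections have lengths bounded below, while their images under $\psi$ have lengths $e_k-e_{k+1}\to0$. Since the inserted lengths are summable, $\psi(u_k)$ must approach a finite set of cut points. This is impossible, because $\psi(u_k)$ trails an irrational rotation by a convergent angle.

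Hence $e_k\to0$, and $y_k=q(\psi(u_k))-q(\theta_k)\to0$ for every initial state and every $\theta_0\in\Theta_\circ$. We claim no uniform rate for this simpler algorithm.

## VI. Conclusions

For a known convex loss and an exponentially detectable exosystem, as in Assumptions 1–3, tracking by a continuous algorithm with bounded state requires only a bounded selection of minimizers on the limit set. Memory takes the place of continuity of the selection. The cost appears in the internal model, which may need infinite entropy even when the exosystem is a rotation. Three questions remain open: which losses admit Lipschitz or smooth algorithms, how far the order $11p+8$ can be reduced, and whether the state space can always be all of $\mathbb R^{n_c}$.
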